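\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assm}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The Sample Complexity of Recovery from Averages:\\
A Sum over $K$ Clusters Is Worth $K$ Point Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interatomic potentials are fitted to energies and forces, and each such
observation is a sum over $K$ clusters of atoms. For a linear model of
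dimension $M$ and independent clusters, Torabi, Ho, Ortner, and Qiu proved a
recovery guarantee whose sample size grows linearly in $K$. We show that the
sample size in fact decreases with $K$. For every approximation space and
cluster distribution, of order $M+n/K$ observations are necessary and
sufficient for stable least squares, where $n$ is the number of point
evaluations needed on the same space. The proof rests on a coupling that
requires no moment assumption: once $N$ is a large multiple of $M$, the Gram
matrix of $N$ sums of $K$ i.i.d.\ vectors dominates that of almost $NK$
individual vectors, up to a factor close to one. For Legendre pair potentials
the sufficient sample size drops from $KM^2\log M$ to $M+M^2/K$, and no
estimator based on energies can do better.
\end{abstract}

\section{Introduction}
A linear machine learning interatomic potential represents the energy of a
configuration as a sum $\sum_{\bm z\in\mathcal Z}V(\bm z)$ over a collection
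$\mathcal Z$ of $K$ clusters of atoms. The potential $V$ is approximated in an
$M$-dimensional space $U_M$, and only the sums and their derivatives are
observed. Torabi, Ho, Ortner, and Qiu~\cite{THOQ} call this problem
\emph{recovery from averages}. Their main theorem shows that, for independent
clusters, least squares recovers $V$ with near-best error from
\begin{equation}\label{eq:old}
  N\gtrsim (1+KC_{\rm E})\log(2M/\epsilon)
\end{equation}
energies, with a similar condition for forces. Here $\epsilon$ is a failure
probability and $C_{\rm E}\ge M-1$ is the supremum of the Christoffel function
of the mean-zero part of $U_M$. Their experiments show no deterioration with
$K$, and they suggest on heuristic grounds that
$N\gtrsim M\log(2M/\epsilon)$ is the relevant scale.

This leaves open how many observations are really needed. Since $N$ sums
contain no more information than their $NK$ summands, the most one can hope
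for is that a sum counts as $K$ point evaluations. We prove that it does, as
soon as $N$ is a sufficiently large multiple of $M$. More precisely:
\begin{enumerate}[(a)]
\item The Gram matrix of $N$ sums can be coupled so as to dominate $1-\delta$
times the Gram matrix of $(1-\delta)NK$ independent summands. This holds for
every distribution of the summands (Theorem~\ref{thm:coupling}).
\item On each individual space, the sample complexity of stable least squares
is of order $M+n/K$, where $n$ is the sample complexity for point evaluations.
The upper and lower bounds agree up to constant factors in the sample size,
the stability level, and the (fixed) failure probability. Both energies and
forces are covered (Theorem~\ref{thm:main}).
\item Condition \eqref{eq:old} can be replaced by
\[
  N\gtrsim M+\log(2/\epsilon)+\frac{C_{\rm E}}{K}\log(2M/\epsilon),
\]
and the constant in front of the best-approximation error can be taken
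arbitrarily close to one (Theorem~\ref{thm:variation}).
\item For Legendre pair potentials and fixed $\epsilon$, of order $M+M^2/K$
energies suffice, and every estimator needs that many
(Proposition~\ref{prop:legendre}).
\end{enumerate}

\paragraph{Related work}
The guarantee \eqref{eq:old} comes from the theory of least squares with
random samples~\cite{CDL,ACD}, which controls the largest possible size of one
observation. Sharper tools exist for the smallest eigenvalue of a Gram matrix.
Oliveira's bound~\cite{Oliveira} requires a sample size of order $M$ times the
kurtosis of the observations. Derezi\'nski~\cite{Derezinski} showed that
randomly signed sums behave like a sub-Gaussian design once $K$ exceeds the
Christoffel bound by a logarithmic factor. Tropp's Gaussian comparison
theorems~\cite{Tropp25,Tropp26} give bounds for sparse random matrices in
which the logarithm no longer multiplies the dimension, and
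Heidary~\cite{Heidary} proved the two-sided sparse embedding bound conjectured
by Nelson and Nguyen. Result (c) is of this kind, and we do not claim that the
shape of that bound is new. These results are governed by moments or by a
worst case over subspaces. Results (a) and (b) instead compare sums with point
samples from the same distribution. They involve no moment parameter and no
factor $\log M$, and we are not aware of an earlier result of this type. The
easy observation that aggregation saves at most a factor $K$ is familiar from
learning with label proportions~\cite{LCJM}.

Our proof borrows the barrier method of~\cite{BSS,SV}, the log-determinant
potential of online row sampling~\cite{CMP}, the leave-one-out bound on
leverage scores of~\cite{CLMMPS}, and the splitting of a measure as
in~\cite{Nummelin}. The new step is to read each sum only up to a stopping
time. This lets us discard the problematic summands while those that remain
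stay exactly i.i.d.

\paragraph{Scope and limitations}
We keep the model of the main theorem of~\cite{THOQ}: one correlation order,
noise-free data, and a fixed number of independent clusters per observation.
We bound the Gram matrix only from below, which is all that recovery requires.
The constants, including the power of $\delta$, are not optimized.

\paragraph{Outline}
Section~\ref{sec:background} fixes the model and the estimator.
Section~\ref{sec:theory} states the coupling and derives the recovery results.
The coupling is constructed in Appendix~\ref{app:coupling}, and the explicit
bounds are proved in Appendix~\ref{app:explicit}.

\section{Background and Problem Formulation}\label{sec:background}
Throughout, $c$ and $C$ denote positive absolute constants, $|\cdot|$ is the
Euclidean norm, and $A\succeq B$ means that $A-B$ is positive semidefinite.

\subsection{Statistical model}
A cluster is a point $\bm z=(\bm z_1,\dots,\bm z_\nu)\in(\R^d)^\nu$. All
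potentials $u$ are $O(d)$-invariant, so that
$Du:=\sum_{\ell}\nabla_{\bm z_\ell}u$ is odd. Following~\cite{THOQ}, the energy
and force observations are
\[
  \mathcal O_{\rm E}(u;\mathcal Z):=\frac1{\sqrt K}\sum_{\bm z\in\mathcal Z}u(\bm z),
  \qquad
  \mathcal O_{\rm F}(u;\mathcal Z'):=\frac1{\sqrt{K'}}\sum_{\bm z\in\mathcal Z'}Du(\bm z).
\]

\begin{assm}[Statistical model]\label{assm:model}
The collections $\mathcal Z_1,\dots,\mathcal Z_N\sim\rho^{\otimes K}$ and
$\mathcal Z'_1,\dots,\mathcal Z'_{N'}\sim\rho'^{\otimes K'}$ are independent,
and $\rho'$ is invariant under $\bm z\mapsto-\bm z$.
\end{assm}

We assume this from now on. All potentials lie in $L^2(\rho)$, and satisfy
$Du\in L^2(\rho';\R^d)$ if forces are used. Put $\bar u:=\int u\,d\rho$. By
independence and $\int Du\,d\rho'=0$,
\[
  \E|\mathcal O_{\rm E}(u;\mathcal Z)|^2
  =\|u-\bar u\|_{L^2(\rho)}^2+K\bar u^2=:\|u\|_{\rm E}^2,
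  \qquad
  \E|\mathcal O_{\rm F}(u;\mathcal Z')|^2=\|Du\|_{L^2(\rho')}^2=:\|u\|_{\rm F}^2 .
\]
The empirical counterparts are
\[
  [u]_{\rm E}^2:=\frac1N\sum_{i=1}^N|\mathcal O_{\rm E}(u;\mathcal Z_i)|^2,
  \qquad
  [u]_{\rm F}^2:=\frac1{N'}\sum_{i=1}^{N'}|\mathcal O_{\rm F}(u;\mathcal Z'_i)|^2 .
\]
For weights $w_{\rm E}>0$ and $w_{\rm F}\ge0$, let
$\|u\|^2:=w_{\rm E}\|u\|_{\rm E}^2+w_{\rm F}\|u\|_{\rm F}^2$, and define $[u]^2$
in the same way. The energy-only problem is the case $w_{\rm E}=1$,
$w_{\rm F}=0$, in which all conditions on $N'$ are dropped.

\subsection{Linear approximation and least squares}
Let $U_M$ be spanned by $M$ potentials that are linearly independent in
$L^2(\rho)$, and put $e_M(V):=\inf_{W\in U_M}\|V-W\|$. Given $\Theta\ge\|V\|$,
the least-squares estimator and its truncation are
\[
  \widehat V\in\operatorname*{arg\,min}_{W\in U_M}\,[V-W],
  \qquad
  \check V:=\min\{1,\Theta/\|\widehat V\|\}\,\widehat V .
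\]
The choice in~\cite{THOQ} is $\Theta=\|V\|$. The following argument is
standard~\cite{CDL,ACD}.

\begin{lemma}[Stability implies recovery]\label{lem:recovery}
Let $s>0$. If, with probability at least $1-\epsilon$, $[u]^2\ge s\|u\|^2$ for
all $u\in U_M$, then
$\E\|V-\check V\|^2\le(1+1/s)\,e_M(V)^2+4\epsilon\Theta^2$.
\end{lemma}

\begin{proof}
Truncation is the projection onto a ball containing $V$, so
\begin{equation}\label{eq:trunc}
  \|V-\check V\|\le\min\{\|V-\widehat V\|,\,2\Theta\}.
\end{equation}
Let $V_M$ be the orthogonal projection of $V$ onto $U_M$ and $r:=V-V_M$. Then
$\|V-\widehat V\|^2=\|r\|^2+\|\widehat V-V_M\|^2$ and
$[\widehat V-V_M]\le[r]$. On the stable event,
$\|\widehat V-V_M\|^2\le[r]^2/s$. Finally, $\E[r]^2=\|r\|^2=e_M(V)^2$.
\end{proof}

The weighted \emph{variations} are
\[
  \Lambda:=w_{\rm E}\esssup_{\mathcal Z}\sup_{\substack{u\in U_M\\\|u\|=1}}
  |\mathcal O_{\rm E}(u;\mathcal Z)|^2,
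  \qquad
  \Lambda':=w_{\rm F}\esssup_{\mathcal Z'}\sup_{\substack{u\in U_M\\\|u\|=1}}
  |\mathcal O_{\rm F}(u;\mathcal Z')|^2 .
\]
In this notation, the finite-sample recovery theorem of~\cite{THOQ} gives
$\E\|V-\check V\|^2\lesssim e_M(V)^2+\epsilon\Theta^2$ provided that
\begin{equation}\label{eq:oldcond}
  N\ge c\,\Lambda\log(2M/\epsilon),\qquad N'\ge c\,\Lambda'\log(2M/\epsilon).
\end{equation}
In the energy-only case, with the constants in $U_M$, it is shown there that
$\Lambda\le1+KC_{\rm E}$, which yields \eqref{eq:old}.

\section{Theoretical results}\label{sec:theory}
We begin with a comparison between sums and their summands. From it we obtain
the sample complexity on an arbitrary space, and then explicit bounds.

\subsection{Comparison with point evaluations}
Let $\mu$ be any Borel probability measure on the real $M\times\ell$ matrices.
Energies correspond to $\ell=1$ and forces to $\ell=d$. A \emph{group} is a
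sample $(\xi_1,\dots,\xi_K)\sim\mu^{\otimes K}$, and $X:=\xi_1+\dots+\xi_K$ is
its sum. We write $X_1,X_2,\dots$ for independent copies of $X$.

\begin{theorem}[Sums dominate their summands]\label{thm:coupling}
Let $\delta,\epsilon\in(0,1)$, $K\ge1$, and
$N\ge c\,\delta^{-7}(M+\log(1/\epsilon))$. Put $n:=\lceil(1-\delta)NK\rceil$.
There is a coupling of $(X_1,\dots,X_N)$ with
$(\zeta_1,\dots,\zeta_n)\sim\mu^{\otimes n}$ such that, with probability at
least $1-\epsilon$,
\[
  \sum_{i=1}^N X_iX_i^\top\succeq(1-\delta)\sum_{j=1}^n\zeta_j\zeta_j^\top .
\]
\end{theorem}

The measure $\mu$ need not be centred or symmetric, and it need not have any
moments. The core of the proof is a version with an additive slack $T_0$. For
a positive definite $M\times M$ matrix $T$, define
\[
  |x|_T^2:=\tr(x^\top T^{-1}x),\qquad \phi(T):=\E\min\{1,|X|_T^2\}.
\]

\begin{proposition}[Coupling with slack]\label{prop:slack}
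There is an absolute constant $c_1\in(0,1)$ with the following property. Let
$\sigma\in(0,\frac1{10}]$, $\gamma:=c_1\sigma^6$, and let $T_0\succ0$ satisfy
$\phi(T_0)\le\gamma$. For every $N$ there is a coupling of $(X_1,\dots,X_N)$
with an i.i.d.\ sequence $\zeta_1,\zeta_2,\ldots\sim\mu$ such that, with
probability at least $1-3e^{-\gamma N/3}$,
\[
  T_0+(1+\sigma)\sum_{i=1}^NX_iX_i^\top\succeq
  \sum_{j=1}^{\lceil(1-5\sigma)NK\rceil}\zeta_j\zeta_j^\top .
\]
\end{proposition}

Both statements are proved in Appendix~\ref{app:coupling}.

\begin{rem}[Some summands must be discarded]
Let $K=2$, let $\mu$ be uniform on the signed coordinate vectors, and let
$M\to\infty$ with $N/M$ fixed. With probability tending to one, some group
contains the only occurrences of two coordinates. Then $\sum_iX_iX_i^\top$ has
a null vector on which the Gram matrix of all $NK$ summands is positive. The
obvious coupling therefore fails for every constant factor.
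\end{rem}

\subsection{Finite-sample recovery}
The stability of the two families of observations is measured by
\[
  \lambda^{\rm E}_K(N):=\min_{u\in U_M,\ \|u\|_{\rm E}=1}[u]_{\rm E}^2,
  \qquad
  \lambda^{\rm F}_{K'}(N'):=\min_{u\in U_M,\ \|u\|_{\rm F}=1}[u]_{\rm F}^2 .
\]
For forces we assume that the dimension $M'$ of $\{Du:u\in U_M\}$ in
$L^2(\rho';\R^d)$ is positive. When $K=K'=1$, these are the usual stability
constants for point evaluations of $u$ and $Du$. For $t,\epsilon\in(0,1)$,
define the \emph{pointwise sample complexity}
\[
  n_{\rm E}(t,\epsilon):=\min\{n\ge1:\PP(\lambda^{\rm E}_1(n)<t)\le\epsilon\},
\]
and define $n_{\rm F}(t,\epsilon)$ likewise. Both are finite by the law of
large numbers, even when the variations are infinite.

\begin{theorem}[Sample complexity on every space]\label{thm:main}
Let $t\in(0,\frac18]$ and $\epsilon\in(0,1)$.
\begin{enumerate}[(i)]
\item Consider the conditions
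\begin{equation}\label{eq:maincond}
  N\ge c\Bigl(M+\log\frac1\epsilon\Bigr)+\frac{2n_{\rm E}(t,\epsilon)}K,
  \qquad
  N'\ge c\Bigl(M'+\log\frac1\epsilon\Bigr)+\frac{2n_{\rm F}(t,\epsilon)}{K'} .
\end{equation}
The first implies $\PP(\lambda^{\rm E}_K(N)<t/150)\le4\epsilon$, and the second
implies the same bound for $\lambda^{\rm F}_{K'}(N')$. Together they give, for
all weights and all $V$,
\begin{equation}\label{eq:mainerr}
  \E\|V-\check V\|^2\le(1+150/t)\,e_M(V)^2+32\epsilon\Theta^2 .
\end{equation}
\item Conversely, suppose that $U_M$ contains the constants. Then
\begin{align*}
  \PP(\lambda^{\rm E}_K(N)<8t)\le\epsilon/2
  &\quad\Longrightarrow\quad N\ge\max\{M,\ n_{\rm E}(t,\epsilon)/K\},\\
  \PP(\lambda^{\rm F}_{K'}(N')<2t)\le\epsilon/2
  &\quad\Longrightarrow\quad N'\ge\max\{M'/d,\ n_{\rm F}(t,\epsilon)/K'\}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\varphi=(\varphi_1,\dots,\varphi_M)^\top$ be an
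$L^2(\rho)$-orthonormal basis of $U_M$. Apply Theorem~\ref{thm:coupling} with
$\delta=\frac12$ to the law of $\varphi(\bm z)$. Then
$n=\lceil NK/2\rceil\ge n_{\rm E}:=n_{\rm E}(t,\epsilon)$, so the $\zeta_j$
contain $J:=\lfloor n/n_{\rm E}\rfloor\ge n/(2n_{\rm E})$ disjoint blocks of
length $n_{\rm E}$. Each block satisfies
$\sum\zeta_j\zeta_j^\top\succeq tn_{\rm E}I$ with probability at least
$1-\epsilon$. By Markov's inequality, at least $J/2$ blocks do so with
probability at least $1-2\epsilon$, and then
$\sum_{j\le n}\zeta_j\zeta_j^\top\succeq\frac18tNK\,I$. Hence, with probability
at least $1-3\epsilon$,
\begin{equation}\label{eq:L2}
  [u]_{\rm E}^2\ge\tfrac t{16}\|u\|_{L^2(\rho)}^2\qquad\text{for all }u\in U_M.
\end{equation}
The same argument with $\ell=d$ and an orthonormal basis of $\{Du:u\in U_M\}$
proves the claim for forces.

For energies it remains to control $K\bar u^2$. We use the
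Vapnik--Chervonenkis theorem~\cite{VC}: for $N\ge c(M+\log(1/\epsilon))$
i.i.d.\ points in $\R^M$, with probability at least $1-\epsilon$, the empirical
frequency of every half-space is within $\frac14$ of its probability. Apply
this to the points $\mathcal O_{\rm E}(\varphi;\mathcal Z_i)$. Let $u\in U_M$,
without loss of generality with $\bar u\ge0$, and put
$s:=\|u-\bar u\|_{L^2(\rho)}$. By Chebyshev's inequality,
$\mathcal O_{\rm E}(u;\mathcal Z)\ge\sqrt K\bar u-2s$ with probability at least
$\frac34$. So at least half of the observations satisfy this inequality, which
gives $\sqrt K\bar u\le\sqrt2\,[u]_{\rm E}+2s$. Together with \eqref{eq:L2},
\[
  \|u\|_{\rm E}^2=s^2+K\bar u^2\le4[u]_{\rm E}^2+9s^2
  \le(4+144/t)[u]_{\rm E}^2\le(150/t)[u]_{\rm E}^2 .
\]
The bound \eqref{eq:mainerr} now follows from Lemma~\ref{lem:recovery}.

(ii) If $N<M$ or $dN'<M'$, the corresponding stability constant vanishes by a
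dimension count. Next, regard the $NK$ energy clusters $\bm z^{(j)}$ as a point
sample, and condition on this sample up to order. If
$\lambda^{\rm E}_1(NK)<t$, choose $u\in U_M$, depending only on the unordered
sample, with $\|u\|_{L^2(\rho)}=1$ and $\frac1{NK}\sum_ju(\bm z^{(j)})^2<t$.
Subtract from $u$ its sample mean to obtain $\tilde u\in U_M$. The sample mean
has modulus less than $\sqrt t$, so
$\|\tilde u\|_{\rm E}\ge\|\tilde u\|_{L^2(\rho)}\ge\frac12$.

The values $\tilde u(\bm z^{(j)})$ are conditionally exchangeable and sum to
zero. Hence the product of two distinct ones has nonpositive conditional
expectation, and $[\tilde u]_{\rm E}^2$ has conditional expectation less than
$t$. With conditional probability at least $\frac12$ we thus have
$[\tilde u]_{\rm E}^2<2t$, and so $\lambda^{\rm E}_K(N)<8t$. This proves
\[
  \PP(\lambda^{\rm E}_1(NK)<t)\le2\,\PP(\lambda^{\rm E}_K(N)<8t)\le\epsilon,
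\]
whence $NK\ge n_{\rm E}(t,\epsilon)$.

For forces, choose a minimizer $u$ for $\lambda_1^{\rm F}(N'K')$ and then
multiply the clusters by independent uniform signs. This preserves their law.
Since $Du$ is odd, the average of $[u]_{\rm F}^2$ over the signs is
$\lambda_1^{\rm F}(N'K')$. Markov's inequality concludes the proof as before.
\end{proof}

\subsubsection{Worst-case sample-complexity bounds}
We now give a bound that can be compared directly with \eqref{eq:oldcond}. Let
$\psi=(\psi_1,\dots,\psi_M)^\top$ be a $\|\cdot\|$-orthonormal basis of $U_M$,
and split the dimension between the two families:
\[
  M_{\rm E}:=w_{\rm E}\sum_m\|\psi_m\|_{\rm E}^2,\qquad
  M_{\rm F}:=w_{\rm F}\sum_m\|\psi_m\|_{\rm F}^2,\qquad M_{\rm E}+M_{\rm F}=M .
\]

\begin{theorem}[Recovery in terms of the variations]\label{thm:variation}
Let $\delta\in(0,\frac12]$ and $\epsilon\in(0,1)$, and suppose that
\begin{equation}\label{eq:newcond}
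\begin{aligned}
  N&\ge c\,\delta^{-7}\Bigl(M_{\rm E}+\log\frac2\epsilon
     +\frac{\Lambda}{K^2}\log\frac{2M}\epsilon\Bigr),\\
  N'&\ge c\,\delta^{-7}\Bigl(M_{\rm F}+\log\frac2\epsilon
     +\frac{\Lambda'}{K'^2}\log\frac{2M}\epsilon\Bigr).
\end{aligned}
\end{equation}
Then, with probability at least $1-\epsilon$, $[u]^2\ge(1-\delta)\|u\|^2$ for
all $u\in U_M$. Moreover,
\[
  \E\|V-\check V\|^2\le(1+\delta)\,e_M(V)^2+4\epsilon\Theta^2 .
\]
\end{theorem}

For the proof, see Appendix~\ref{app:variation}. Taking traces gives
$M_{\rm E}\le\Lambda$ and $M_{\rm F}\le d\Lambda'$. Thus, for fixed $\delta$
and $d$ and for $\Lambda,\Lambda'\ge1$, condition \eqref{eq:newcond} is never
more demanding than \eqref{eq:oldcond}, up to the constant. The terms that
appear in \eqref{eq:oldcond} are divided by $K^2$ and $K'^2$.

\begin{rem}[Sharpness]
In the energy-only case, $N\ge M_{\rm E}=M$ is necessary for stability. The
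last term in \eqref{eq:newcond} cannot be improved in general either. Let
$U_M$ consist of the piecewise constant functions on $M\ge2$ cells, $M-1$ of
which have mass $1/R$, where $R\ge M$. Then $\Lambda\le KR$, and stability
requires a cluster in every cell. By negative association of occupancy counts,
this has probability at most $(1-e^{-2NK/R})^{M-1}$. For $\epsilon\le\frac12$,
success probability $1-\epsilon$ therefore forces
$N\ge\frac{\Lambda}{2K^2}\log\frac{M-1}{2\epsilon}$.
\end{rem}

\subsubsection{Specialization to pair interactions}
We turn to the pair model of~\cite{THOQ}. Let $\nu=1$ and $M\ge2$, and let
$\rho=\rho'$ be isotropic. Let $x:[r_{\min},r_{\rm cut}]\to[-1,1]$ be a $C^1$
bijection with $0<c_x\le|x'|\le C_x$, such that $x(|\bm z|)$ is uniformly
distributed. The Legendre space $U_M$ consists of the polynomials in
$x(|\bm z|)$ of degree less than $M$.

\begin{proposition}[Sample complexity for the Legendre space]
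\label{prop:legendre}\leavevmode
\begin{enumerate}[(i)]
\item If $\epsilon\in(0,1)$ and
\[
  N\ge c\Bigl(M+\Bigl(1+\frac{M^2}K\Bigr)\log\frac2\epsilon\Bigr),\qquad
  N'\ge c\Bigl(M+\Bigl(1+\frac{M^2}{K'}\Bigr)\log\frac2\epsilon\Bigr),
\]
then $\E\|V-\check V\|^2\le A\,e_M(V)^2+\epsilon\Theta^2$. Here $A=C$ in the
energy-only case, and $A=C(C_x/c_x)^2$ in general.
\item In the energy-only case, let $A\ge1$ and let $\widetilde V$ be any
estimator, possibly nonlinear and randomized. If
$\E\|V-\widetilde V\|^2\le A\,e_M(V)^2+\frac1{100}$ whenever $\|V\|\le1$, then
$N\ge0.99M$ and $N\ge cA^{-1/3}M^2/K$.
\end{enumerate}
\end{proposition}

For the proof, see Appendix~\ref{app:legendre}. For point evaluations, the
scale $M^2$ is known up to a logarithm~\cite{CDL,XZ}. Our partition and
two-point arguments are $L^2$ versions of those in~\cite{KKP}.

For fixed $\epsilon$, the bound $KM^2\log M$ of~\cite{THOQ} is thus replaced by
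the exact order $M+M^2/K$. The heuristic scale $M\log M$ is too small when
$K=o(M/\log M)$, and its logarithm is unnecessary when $K\gtrsim M$.

\section{Conclusion and Future Work}
For independent clusters, summation costs almost nothing in stability once the
number of observations is a large multiple of the dimension. Each observation
then counts as $K$ point evaluations, and any stability theorem for i.i.d.\
point samples yields one for energies and forces.

Two questions remain. The first is the best power of $\delta$ in
Theorem~\ref{thm:coupling}, for which the Gaussian case suggests $\delta^{-2}$.
The second is whether a similar comparison holds when clusters share atoms.
Our construction needs the unread part of a group to be independent of the
part already read.

\appendix

\section{Construction of the coupling}\label{app:coupling}
We build the groups one at a time from an i.i.d.\ stream
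$\zeta_1,\zeta_2,\ldots\sim\mu$. A positive definite matrix $T$ records how far
the sums are ahead of the stream elements used so far. If typical sums are
small relative to $T$, a step can usually use $K$ stream elements, and
$1/\det T$ does not increase on average. Otherwise, a step uses none and makes
$\det T$ grow. An upper bound on $\det T$ shows that the second case is rare.

Fix $\sigma\in(0,\frac1{10}]$ and a sufficiently small absolute constant
$c_0\in(0,1)$, and set
\[
  a^2:=c_0\sigma^3,\qquad b^2:=\sigma/18,\qquad
  g:=10^{-5}c_0^2\sigma^5,\qquad\gamma:=\sigma g/15 .
\]
The constants $C$ below do not depend on $c_0$. We call $T$ \emph{quiet} if
$\phi(T)\le g$. In the next two subsections, $T$ is fixed and $|\cdot|$ stands
for the Hilbert norm $|\cdot|_T$.

\subsection{A single group}
Call a finite sequence $(x_1,\dots,x_k)$ \emph{light} if
\[
  \max_{j\le k}|x_j|\le a
  \qquad\text{and}\qquad
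  \max_{j\le k}|x_1+\dots+x_j|^2+\sum_{j\le k}|x_j|^2\le b^2 .
\]
The empty sequence is light, and so is every initial segment of a light
sequence. Let $\mathcal B$ be the event that the group is not light, and put
\[
  \hat\xi_k:=\xi_k\one\{|\xi_k|\le a\},\quad
  S_k:=\sum_{j\le k}\hat\xi_j,\quad
  Q:=\sum_{k\le K}|\hat\xi_k|^2,\quad
  Y^2:=\max_{k\le K}|S_k|^2+Q,\quad v:=\E|S_K|^2 .
\]

\begin{lemma}[Groups at a quiet matrix]\label{lem:group}
If $T$ is quiet, then
\[
  \E Q\le v,\qquad \PP(\mathcal B)\le\sigma,\qquad
  \E Y^4\le Cc_0\sigma^3v,\qquad \E[Y^2\one_{\mathcal B}]\le Cc_0\sigma^2v .
\]
\end{lemma}

\begin{proof}
We have $v=\E Q+K(K-1)|\E\hat\xi_1|^2\ge\E Q$, and hence
$\E Q^2\le v^2+a^2v$. The centred summands have norm at most $2a$ and total
variance at most $v$. Expanding the fourth power gives
$\E|S_K-\E S_K|^4\le3v^2+4a^2v$. Also $|\E S_k|^2\le|\E S_K|^2\le v$. Doob's
inequality for the martingale $S_k-\E S_k$ therefore yields
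\begin{equation}\label{eq:Ymoments}
  \E Y^2\le Cv,\qquad \E Y^4\le C(v^2+a^2v).
\end{equation}

Let $\mathcal H:=\{\max_k|\xi_k|>a\}$ and $p:=K\,\PP(|\xi_1|>a)$. We use
Montgomery-Smith's maximal inequality for i.i.d.\ random
vectors~\cite{MS}, \cite[Thm.~1.1.5]{dlPG}:
\[
  \PP\Bigl(\max_{k\le K}|\xi_1+\dots+\xi_k|>s\Bigr)\le9\,\PP(|X|>s/30),\qquad s>0 .
\]
On $\mathcal H$, some partial sum has norm greater than $a/2$. Since $T$ is
quiet,
\begin{equation}\label{eq:heavy}
  1-e^{-p}\le\PP(\mathcal H)\le9\,\PP(|X|>a/60)\le9\cdot3600\,g/a^2\le c_0\sigma^2/2 .
\end{equation}
In particular $p\le c_0\sigma^2$.

We claim that $v\le a^2$. Otherwise $\E|S_K|^4\le Cv^2$ by \eqref{eq:Ymoments},
and the Paley--Zygmund inequality gives $\PP(|S_K|>a/2)\ge1/C$. Since $X=S_K$
off $\mathcal H$, this contradicts \eqref{eq:heavy} when $c_0$ is small. The
bound on $\E Y^4$ now follows from \eqref{eq:Ymoments}. As
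$\mathcal B=\mathcal H\cup\{Y>b\}$, we also obtain
$\PP(\mathcal B)\le p+Ca^2/b^2\le Cc_0\sigma^2\le\sigma$.

On $\{|\xi_k|>a\}$ we have $\hat\xi_k=0$, so $Y$ equals the same functional of
the other $K-1$ summands. That functional is independent of $\xi_k$, and its
second moment is at most $\E Y^2$. Summing over $k$ gives
$\E[Y^2\one_{\mathcal H}]\le p\,\E Y^2$. Hence
$\E[Y^2\one_{\mathcal B}]\le p\,\E Y^2+\E Y^4/b^2\le Cc_0\sigma^2v$.
\end{proof}

\subsection{A single step}
Let $T$ be quiet. Let $\tau$ be the first $k$ for which $(\xi_1,\dots,\xi_k)$
is not light, with $\tau:=K$ if the whole group is light. Define a law $P_T$ on
groups as follows: draw $\xi_1,\xi_2,\dots$ independently from $\mu$ up to and
including time $\tau$, and draw the remaining $K-\tau$ summands from
$\mu^{\otimes(K-\tau)}$ conditioned on forming a light sequence.

Let $\pi_k$ be the probability that $k$ i.i.d.\ summands form a light sequence.
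By Lemma~\ref{lem:group}, $\pi_k\ge\pi_K\ge1-\sigma$. Since $\tau$ is a
stopping time,
\begin{equation}\label{eq:density}
  \frac{dP_T}{d\mu^{\otimes K}}
  =\frac{\one\{(\xi_{\tau+1},\dots,\xi_K)\text{ is light}\}}{\pi_{K-\tau}}
  \le\frac1{1-\sigma},
\end{equation}
and this density equals one off $\mathcal B$. Hence there is a probability
measure $P'_T$ with
\begin{equation}\label{eq:split}
  \mu^{\otimes K}=(1-\sigma)P_T+\sigma P'_T .
\end{equation}

A \emph{step} from an arbitrary $T\succ0$ produces a group with sum $X$, an
increment $\Delta$, and an auxiliary matrix $\Delta^+\succeq0$. All draws use
randomness independent of the stream unless stated otherwise.
\begin{enumerate}[(a)]
\item If $T$ is not quiet, draw the group from $\mu^{\otimes K}$ and set
$\Delta=\Delta^+:=\frac12\min\{1,|X|^{-2}\}XX^\top$.
\item If $T$ is quiet, then with probability $\sigma$ draw the group from
$P'_T$ and set $\Delta=\Delta^+:=0$.
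\item If $T$ is quiet, then with the remaining probability $1-\sigma$ draw the
group from $P_T$, \emph{using the next $\tau$ elements of the stream} as
$\xi_1,\dots,\xi_\tau$. With $W:=X-\xi_\tau$, set
\begin{align*}
  \Delta^+&:=(1+\sigma)XX^\top,&
  \Delta&:=\Delta^+-\sum_{k\le K}\xi_k\xi_k^\top
  &&\text{if the group is light},\\
  \Delta^+&:=0,&
  \Delta&:=-\frac2\sigma WW^\top-\sum_{k<\tau}\xi_k\xi_k^\top
  &&\text{otherwise}.
\end{align*}
\end{enumerate}
By \eqref{eq:split}, the group has law $\mu^{\otimes K}$ for every $T$. Put
$Z:=T^{-1/2}\Delta T^{-1/2}$, and let $\|Z\|_1$ be its trace norm.

\begin{lemma}[Properties of a step]\label{lem:step}
Almost surely $\|Z\|_1\le\frac12$, so that $T+\Delta\succ0$, and
\begin{gather}
  \Delta+\sum_{\zeta_j\text{ used in the step}}\zeta_j\zeta_j^\top
  \preceq(1+\sigma)XX^\top,\label{eq:account}\\
  \Delta\preceq\Delta^+\preceq2XX^\top,\qquad
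  \tr(T^{-1}\Delta^+)\le\tfrac12 .\label{eq:plus}
\end{gather}
Moreover, $\E[\det T/\det(T+\Delta)]$ is at most $1$ if $T$ is quiet, and at
most $e^{-g/3}$ otherwise.
\end{lemma}

\begin{proof}
In cases (a) and (b) the almost sure claims are immediate. The same is true in
case (c) for a light group, where
\begin{equation}\label{eq:Zlight}
  \tr Z=(1+\sigma)|S_K|^2-Q,\qquad\|Z\|_1\le2Y^2\le2b^2 .
\end{equation}
Consider case (c) for a group that is not light. Then \eqref{eq:plus} is
trivial, and \eqref{eq:account} follows from
\[
  \xi_\tau\xi_\tau^\top=(X-W)(X-W)^\top
  \preceq(1+\sigma)XX^\top+(1+1/\sigma)WW^\top .
\]
The sequences before and after $\xi_\tau$ are both light. Hence
$W=S_{\tau-1}+S_K-S_\tau$ and $|W|\le\min\{2b,3Y\}$. Also
$\sum_{k<\tau}|\xi_k|^2\le\min\{b^2,Y^2\}$. Therefore
\begin{equation}\label{eq:Zheavy}
  \|Z\|_1\le\min\{9b^2/\sigma,\ 19Y^2/\sigma\}=\min\{\tfrac12,\ 19Y^2/\sigma\}.
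\end{equation}

We turn to $\det T/\det(T+\Delta)=\det(I+Z)^{-1}$. In case (a), $Z\succeq0$ and
$\tr Z=\frac12\min\{1,|X|^2\}$, so
$\det(I+Z)^{-1}\le(1+\tr Z)^{-1}\le1-\frac23\tr Z$. The expectation is at most
$1-\phi(T)/3\le e^{-g/3}$. In case (b) the ratio equals one.

In case (c) we use $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$ and
$e^y\le1+y+y^2$ for $|y|\le1$. For $\|Z\|_1\le\frac12$ these give
\[
  \det(I+Z)^{-1}\le\exp(-\tr Z+\|Z\|_1^2)\le1-\tr Z+4\|Z\|_1^2\le1+3\|Z\|_1 .
\]
Now combine \eqref{eq:density}, \eqref{eq:Zlight}, \eqref{eq:Zheavy}, and
Lemma~\ref{lem:group}. With the expectations on the right taken under
$\mu^{\otimes K}$,
\begin{align*}
  \E_{P_T}\det(I+Z)^{-1}-1
  &\le\E\bigl[(Q-(1+\sigma)|S_K|^2+16Y^4)\one_{\mathcal B^c}\bigr]
     +\frac{114}\sigma\,\E[Y^2\one_{\mathcal B}]\\
  &\le-\sigma v+16\,\E Y^4+\Bigl(2+\frac{114}\sigma\Bigr)\E[Y^2\one_{\mathcal B}]\\
  &\le-\sigma v\,(1-Cc_0),
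\end{align*}
which is nonpositive for small $c_0$.
\end{proof}

\subsection{Coupling with slack (Proposition~\ref{prop:slack})}
\begin{proof}
Starting from $T_0$, perform $N$ steps, and set $T_i:=T_{i-1}+\Delta_i$. No
stream element is inspected before it is used. Given the previous steps, the
unused stream is therefore i.i.d.\ with law $\mu$, and the next group has law
$\mu^{\otimes K}$. So $X_1,\dots,X_N$ are independent copies of $X$, and we
have a coupling. Let $J$ be the total number of stream elements used. Summing
\eqref{eq:account} and using $T_N\succ0$ gives
\[
  \sum_{j\le J}\zeta_j\zeta_j^\top\preceq T_0+(1+\sigma)\sum_{i\le N}X_iX_i^\top .
\]
It remains to show that $J\ge(1-5\sigma)NK$ with the stated probability. We use
the Chernoff bound in the following form: a sum of $N$ adapted $[0,1]$-valued
variables with conditional means at most $q$ exceeds $2qN$ with probability at
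most $e^{-qN/3}$.

Let $A_i$ be the number of steps among the first $i$ that start from a matrix
that is not quiet. By Lemma~\ref{lem:step}, $e^{gA_i/3}\det T_0/\det T_i$ is a
supermartingale with initial value one. With probability at least
$1-e^{-\gamma N}$, therefore,
\begin{equation}\label{eq:super}
  gA_N/3\le\log(\det T_N/\det T_0)+\gamma N .
\end{equation}
Put $\overline T_i:=T_0+\sum_{k\le i}\Delta_k^+$. This matrix dominates both
$T_i$ and $T_0$, so \eqref{eq:plus} gives
\[
  \log\frac{\det T_N}{\det T_0}\le\log\frac{\det\overline T_N}{\det T_0}
  \le\sum_{i\le N}\tr\bigl(\overline T_{i-1}^{-1}\Delta_i^+\bigr)
  \le2\sum_{i\le N}\min\{1,|X_i|_{T_0}^2\}.
\]
Since $\phi(T_0)\le\gamma$, the right-hand side is at most $4\gamma N$ with
probability at least $1-e^{-\gamma N/3}$. Then \eqref{eq:super} gives
$A_N\le15\gamma N/g=\sigma N$.

A step from a quiet matrix uses fewer than $K$ stream elements with conditional
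probability at most $\sigma+\PP(\mathcal B)\le2\sigma$. With probability at
least $1-e^{-2\sigma N/3}$, there are at most $4\sigma N$ such steps. On the
intersection of the three events, at least $(1-5\sigma)N$ steps use $K$
elements each.
\end{proof}

\subsection{Removing the slack (Theorem~\ref{thm:coupling})}
A small fraction of the sums is enough to supply the matrix $T_0$.

\begin{lemma}[Initial slack]\label{lem:init}
Let $s>0$ and $B_i:=sI+\sum_{k\le i}X_kX_k^\top$. For every integer $L\ge1$,
$\PP(\phi(B_{2L})>\gamma)\le e^{M-\gamma L/8}$.
\end{lemma}

\begin{proof}
Put $h_i:=\min\{1,|X_i|_{B_i}^2\}$. All sums over $i$ range over $L<i\le2L$.
Let $\mathcal G_i$ be the $\sigma$-algebra of events that are invariant under
permutations of $X_1,\dots,X_i$. Since $\sum_{k\le i}|X_k|_{B_i}^2\le M$,
symmetry gives $\E[h_i\mid\mathcal G_i]\le M/L$. As $e^h\le1+2h$ on $[0,1]$, it
follows that $\E[e^{h_i}\mid\mathcal G_i]\le e^{2M/L}$. The variables
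$h_{i+1},\dots,h_{2L}$ are $\mathcal G_i$-measurable. Conditioning successively
on $\mathcal G_{L+1},\dots,\mathcal G_{2L}$ yields
\begin{equation}\label{eq:backward}
  \E\exp\Bigl(\sum_ih_i\Bigr)\le e^{2M}.
\end{equation}

On the other hand, with $F:=B_{i-1}^{-1/2}X_iX_i^\top B_{i-1}^{-1/2}$,
\[
  |X_i|_{B_i}^2=\tr\bigl(F(I+F)^{-1}\bigr)\ge\frac{\tr F}{1+\tr F}
  \ge\tfrac12\min\{1,|X_i|_{B_{i-1}}^2\}.
\]
Since $e^{-h}\le1-h/2$ on $[0,1]$, we get
$\E[e^{-h_i}\mid X_1,\dots,X_{i-1}]\le e^{-\phi(B_{i-1})/4}$. Hence
\begin{equation}\label{eq:forward}
  \E\exp\Bigl(\sum_i\bigl(\tfrac14\phi(B_{i-1})-h_i\bigr)\Bigr)\le1 .
\end{equation}
By \eqref{eq:backward}, \eqref{eq:forward}, and Cauchy--Schwarz,
$\E\exp(\frac18\sum_i\phi(B_{i-1}))\le e^M$. Finally
$\phi(B_{i-1})\ge\phi(B_{2L})$, and Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Take $\sigma:=\delta/10$ and $L:=\lceil\sigma N\rceil\le2\sigma N$, and fix
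$s>0$. Draw $X_1,\dots,X_{2L}$. If $\phi(B_{2L})\le\gamma$, generate the
remaining $N-2L\ge(1-4\sigma)N$ sums and the stream by
Proposition~\ref{prop:slack}, with $T_0=B_{2L}$. Otherwise generate them
independently. In both cases the marginal laws are correct. Since
$(1-5\sigma)(1-4\sigma)\ge1-\delta$, the inequality
\begin{equation}\label{eq:ridge}
  sI+(1+\sigma)\sum_{i\le N}X_iX_i^\top\succeq\sum_{j\le n}\zeta_j\zeta_j^\top
\end{equation}
fails with probability at most $e^{M-\gamma\sigma N/8}+3e^{-\gamma N/6}$. This
is at most $\epsilon$, because $\gamma\sigma$ is a constant multiple of
$\delta^7$.

It remains to let $s\to0$. The joint laws of $((X_i)_{i\le N},(\zeta_j)_{j\le n})$
have fixed marginals and are therefore tight. Take a weak limit along a
sequence $s\to0$. For each fixed $s>0$, inequality \eqref{eq:ridge} defines a
closed set, which has probability at least $1-\epsilon$ under every coupling
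with a smaller parameter. The same then holds under the limit. Intersecting
these decreasing sets gives \eqref{eq:ridge} with $s=0$, and
$1/(1+\sigma)\ge1-\delta$.
\end{proof}

\section{Proofs of the explicit bounds}\label{app:explicit}

\subsection{Worst case (Theorem~\ref{thm:variation})}\label{app:variation}
We use two standard inequalities. The matrix Chernoff
bound~\cite[Thm.~1.1]{Tropp12} states that, for independent positive
semidefinite $M\times M$ matrices $A_j$ of norm at most $R$ with
$\sum_j\E A_j=I$,
\begin{equation}\label{eq:chernoff}
  \PP\Bigl(\lambda_{\min}\Bigl(\sum_jA_j\Bigr)\le1-\sigma\Bigr)\le Me^{-\sigma^2/(2R)}.
\end{equation}
Bousquet's inequality~\cite[Thm.~2.3]{Bousquet} implies that, if $S$ is a sum
of i.i.d.\ centred random vectors of norm at most $R$ and $\E SS^\top\preceq vI$,
then with probability at least $1-e^{-y}$,
\begin{equation}\label{eq:bousquet}
  |S|\le2\E|S|+\sqrt{2vy}+\tfrac43Ry .
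\end{equation}

\begin{proof}
Let $m:=\sqrt{w_{\rm E}}\,\bar\psi$, and define
\[
  \xi:=\sqrt{w_{\rm E}}\,\psi(\bm z)-m\in\R^M,\quad\bm z\sim\rho,
  \qquad
  \xi':=\sqrt{w_{\rm F}}\,D\psi(\bm z')\in\R^{M\times d},\quad\bm z'\sim\rho' .
\]
Both are centred. Orthonormality of $\psi$ gives
\begin{equation}\label{eq:identity}
  \E\xi\xi^\top+Kmm^\top+\E\xi'\xi'^\top=I,\qquad
  \E|\xi|^2+K|m|^2=M_{\rm E},\qquad\tr\E\xi'\xi'^\top=M_{\rm F}.
\end{equation}
If $x$ lies in the support of $\xi+m$, then $\sqrt Kx$ lies in the support of
$\Phi:=\sqrt{w_{\rm E}}\,\mathcal O_{\rm E}(\psi;\mathcal Z)$, so
$|x|^2\le\Lambda/K$. The same argument applies to
$\Phi':=\sqrt{w_{\rm F}}\,\mathcal O_{\rm F}(\psi;\mathcal Z')$. Hence, almost
surely,
\begin{equation}\label{eq:bounded}
  |\xi|^2\le4\Lambda/K,\qquad\|\xi'\|_{\rm op}^2\le\Lambda'/K' .
\end{equation}

\emph{Stability.} Put $\sigma:=\delta/11$. Let $X_i$ and $X'_i$ be the sums of
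$\xi$ and $\xi'$ over $\mathcal Z_i$ and $\mathcal Z'_i$, and let
$\eta:=(N\sqrt K)^{-1}\sum_iX_i$. The matrix of $[\,\cdot\,]^2$ in the basis
$\psi$ is
\[
  G=\frac1{NK}\sum_iX_iX_i^\top+\frac1{N'K'}\sum_iX'_iX_i'^\top
    +Kmm^\top+\sqrt K(\eta m^\top+m\eta^\top).
\]
By \eqref{eq:bousquet}--\eqref{eq:bounded} with $y=\log(4/\epsilon)$, with
probability at least $1-\epsilon/4$,
\[
  |\eta|\le2\sqrt{\frac{M_{\rm E}}N}+\sqrt{\frac{2y}N}
   +\frac{8\sqrt\Lambda}{3K}\,\frac yN\le\sigma .
\]
The last step uses \eqref{eq:newcond} and $\sqrt\Lambda/K\le1+\Lambda/K^2$.
Since $K|m|^2\le1$, the last term of $G$ then has norm at most $2\sigma$.

Apply Proposition~\ref{prop:slack} to the law of $\xi$ with $T_0:=\sigma NK\,I$.
This is allowed because $\phi(T_0)\le M_{\rm E}/(\sigma N)\le\gamma$. With
probability at least $1-\epsilon/4$,
\[
  \frac1{NK}\sum_iX_iX_i^\top\succeq(1-6\sigma)H-\sigma I,
  \qquad H:=\frac1n\sum_{j\le n}\zeta_j\zeta_j^\top,
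\]
where $n=\lceil(1-5\sigma)NK\rceil\ge NK/2$. Independently, we obtain the same
bound for the forces, with a matrix $H'$. Apply \eqref{eq:chernoff} to
$H+H'+Kmm^\top$, splitting the deterministic term into sufficiently many equal
parts. By \eqref{eq:bounded} and \eqref{eq:newcond}, every summand has norm at
most $\sigma^2/(2\log(4M/\epsilon))$. So $H+H'+Kmm^\top\succeq(1-\sigma)I$ with
probability at least $1-\epsilon/4$. On the intersection of the four events,
\[
  G\succeq\bigl((1-6\sigma)(1-\sigma)-4\sigma\bigr)I\succeq(1-\delta)I .
\]

\emph{Error.} Let $r=V-V_M$ be as in Lemma~\ref{lem:recovery}, and put
$y:=\sqrt{w_{\rm E}}\,\mathcal O_{\rm E}(r;\mathcal Z)$ and
$y':=\sqrt{w_{\rm F}}\,\mathcal O_{\rm F}(r;\mathcal Z')$. On the stable event,
$\widehat V-V_M$ has coefficient vector $G^{-1}f$, where
\[
  f:=\frac1N\sum_i\Phi_iy_i+\frac1{N'}\sum_i\Phi'_iy'_i .
\]
As $r$ is orthogonal to $U_M$, we have $\E f=0$. Therefore
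$\E|f|^2\le\E|\Phi y|^2/N+\E|\Phi'y'|^2/N'$.

For i.i.d.\ centred pairs $(x_k,s_k)$ of a matrix and a vector, expanding the
square and applying Cauchy--Schwarz to the three pairings of the indices gives
\[
  \frac1{K^2}\,\E\Bigl|\sum_{k\le K}x_k\sum_{k\le K}s_k\Bigr|^2
  \le\frac1K\E|x_1s_1|^2+3\,\tr(\E x_1x_1^\top)\,\E|s_1|^2 .
\]
With \eqref{eq:identity} and \eqref{eq:bounded}, this yields
$\E|\Phi'y'|^2\le(\Lambda'/K'^2+3M_{\rm F})\,\E|y'|^2$. For energies we first
separate the means:
\[
  \E|\Phi y|^2
  \le4\,\E\bigl[(|\Phi-\E\Phi|^2+K|m|^2)\,((y-\E y)^2+(\E y)^2)\bigr]
  \le4(4\Lambda/K^2+3M_{\rm E})\,\E y^2 .
\]
Since $\E y^2+\E|y'|^2=e_M(V)^2$, condition \eqref{eq:newcond} gives
$\E|f|^2\le\frac\delta4e_M(V)^2$. On the stable event,
$\|V-\widehat V\|^2\le e_M(V)^2+4|f|^2$, and \eqref{eq:trunc} completes the
proof.
\end{proof}

\subsection{Pair-wise case (Proposition~\ref{prop:legendre})}\label{app:legendre}
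\begin{proof}
(i) Let $p$ be a polynomial of degree less than $M$. Its expansion in the
Legendre polynomials $P_k$ shows that, on $[-1,1]$,
\[
  \max p^2\le\frac{M^2}2\int p^2\,dx,\qquad
  \int(1-x^2)p'^2\,dx\le M^2\int p^2\,dx .
\]
Let $L:=7M$. Consider the intervals $I=\pm[1-(j+1)^2/L^2,\ 1-j^2/L^2]$ for
$1\le j<L$. They cover $[-1,1]$ up to a set of length $2/L^2$. Each satisfies
$2j/L^2\le|I|\le3j/L^2$, and hence $|I|^2\le9(1-x^2)/L^2$ for $x\in I$. Summing
the inequality $\int_Ip^2\le2|I|\min_Ip^2+2|I|^2\int_Ip'^2$ and adding the
uncovered part gives
\[
  \int p^2\le2\sum_I|I|\min_Ip^2+\frac{19M^2}{L^2}\int p^2,
  \qquad\text{so}\qquad\int p^2\le4\sum_I|I|\min_Ip^2 .
\]
Draw $n$ uniform points $x_1,\dots,x_n$. By the Chernoff bound, every $I$
contains at least $n|I|/4$ of them, except with probability
$2\sum_{j\ge1}e^{-nj/(8L^2)}$. This is at most $\epsilon$ if
$n\ge CM^2\log(2/\epsilon)$. On that event, for all $p$,
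\[
  \frac1n\sum_kp(x_k)^2\ge\frac18\int p^2\,\frac{dx}2 .
\]
Thus $n_{\rm E}(t,\epsilon)\le CM^2\log(2/\epsilon)$ for every $t\le\frac18$.
For $u=p\circ x$ we have $c_x|p'\circ x|\le|Du|\le C_x|p'\circ x|$. Applying
the last display to $p'$ gives the same bound for $n_{\rm F}(t,\epsilon)$ with
$t=\frac18(c_x/C_x)^2$. Now apply Theorem~\ref{thm:main}(i) with
$\epsilon/32$ in place of $\epsilon$.

(ii) Draw $V$ uniformly from the unit sphere of $U_M$. Given the clusters, the
observations vanish on a subspace of $U_M$ of dimension at least $M-N$. Let
$V^\perp$ be the component of $V$ in that subspace. Reversing the sign of
$V^\perp$ changes neither the data nor the law of $V$. Hence
$\frac1{100}\ge\E\|V-\widetilde V\|^2\ge\E\|V^\perp\|^2\ge1-N/M$, which is the
first bound.

For the second, let $R:=(12800A)^{1/3}$ and $h:=R/M^2$. After an affine change
of variable, $x$ is uniform on $[-1,1+h]$. The polynomial
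$q:=\sum_{k=1}^{M-1}(2k+1)P_k$ satisfies $\int_{-1}^1q=0$ and
$\int_{-1}^1q^2=2(M^2-1)$. Each $P_k$ is convex on $[1,\infty)$, with
$P_k(1)=1$ and $P_k'(1)=k(k+1)/2$. So $q(1+s)\ge M^2(M^2-1)s/4$ for $s\ge0$,
and
\[
  \int_1^{1+h}q^2\ge\frac{M^4(M^2-1)^2h^3}{48}
  \ge\frac{R^3}{128}\int_{-1}^1q^2=100A\int_{-1}^1q^2 .
\]
Put $V_1:=q/\|q\|$ and $V_2:=V_1\one_{[-1,1]}$. Since $V_2$ has mean zero, we
have $\|V_2\|=\|V_2\|_{L^2(\rho)}$, and $V_2$ is orthogonal to $V_1-V_2$ in the
energy inner product. Consequently $\|V_2\|^2\le1/(100A)$ and
$\|V_1-V_2\|^2\ge0.99$.

Since $e_M(V_1)=0$ and $e_M(V_2)\le\|V_2\|$, the expected squared errors for
the targets $V_1$ and $V_2$ add up to at most $0.03$. With probability
$(1+h/2)^{-NK}\ge e^{-NKh/2}$, no cluster has $x>1$. On this event the two
targets produce the same data, so the two squared errors add up to at least
$0.99/2$. It follows that $e^{-NKh/2}\le0.06/0.99<e^{-2}$, that is,
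$NK\ge4M^2/R$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ACD} B.~Adcock, J.~M. Cardenas, and N.~Dexter, \emph{A unified
framework for learning with nonlinear model classes from arbitrary linear
samples}, ICML, 2024; arXiv:2311.14886.
\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava,
\emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput., 41 (2012), pp.~1704--1721.
\bibitem{Bousquet} O.~Bousquet, \emph{A Bennett concentration inequality and
its application to suprema of empirical processes}, C. R. Math. Acad. Sci.
Paris, 334 (2002), pp.~495--500.
\bibitem{CDL} A.~Cohen, M.~A. Davenport, and D.~Leviatan, \emph{On the
stability and accuracy of least squares approximations}, Found. Comput. Math.,
13 (2013), pp.~819--834.
\bibitem{CLMMPS} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and
A.~Sidford, \emph{Uniform sampling for matrix approximation}, ITCS, 2015.
\bibitem{CMP} M.~B. Cohen, C.~Musco, and J.~Pachocki, \emph{Online row
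sampling}, APPROX/RANDOM, 2016.
\bibitem{dlPG} V.~H. de la Pe\~na and E.~Gin\'e, \emph{Decoupling: From
Dependence to Independence}, Springer, 1999.
\bibitem{Derezinski} M.~Derezi\'nski, \emph{Algorithmic Gaussianization through
sketching: Converting data into sub-gaussian random designs}, COLT, 2023;
arXiv:2206.10291.
\bibitem{Heidary} D.~Heidary, \emph{SparseStack is an optimal oblivious
subspace embedding}, arXiv:2609.02978, 2026.
\bibitem{KKP} D.~Kane, S.~Karmalkar, and E.~Price, \emph{Robust polynomial
regression up to the information theoretic limit}, FOCS, 2017;
arXiv:1708.03257.
\bibitem{LCJM} G.~Li, L.~Chen, A.~Javanmard, and V.~Mirrokni, \emph{Optimistic
rates for learning from label proportions}, arXiv:2406.00487, 2024.
\bibitem{MS} S.~J. Montgomery-Smith, \emph{Comparison of sums of independent
identically distributed random vectors}, Probab. Math. Statist., 14 (1993),
pp.~281--285.
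\bibitem{Nummelin} E.~Nummelin, \emph{A splitting technique for Harris
recurrent Markov chains}, Z. Wahrsch. Verw. Gebiete, 43 (1978), pp.~309--318.
\bibitem{Oliveira} R.~I. Oliveira, \emph{The lower tail of random quadratic
forms with applications to ordinary least squares}, Probab. Theory Related
Fields, 166 (2016), pp.~1175--1194.
\bibitem{SV} N.~Srivastava and R.~Vershynin, \emph{Covariance estimation for
distributions with $2+\varepsilon$ moments}, Ann. Probab., 41 (2013),
pp.~3081--3111.
\bibitem{THOQ} T.~Torabi, C.~H. Ho, C.~Ortner, and R.~N. Qiu, \emph{Recovering
from averages: An inverse problem perspective on machine learning interatomic
potentials}, arXiv:2611.26819, 2026.
\bibitem{Tropp12} J.~A. Tropp, \emph{User-friendly tail bounds for sums of
random matrices}, Found. Comput. Math., 12 (2012), pp.~389--434.
\bibitem{Tropp25} J.~A. Tropp, \emph{Comparison theorems for the minimum
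eigenvalue of a random positive-semidefinite matrix}, arXiv:2501.16578, 2025.
\bibitem{Tropp26} J.~A. Tropp, \emph{Comparison theorems for the extreme
eigenvalues of a random symmetric matrix}, arXiv:2603.04365, 2026.
\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis, \emph{On the uniform
convergence of relative frequencies of events to their probabilities}, Theory
Probab. Appl., 16 (1971), pp.~264--280.
\bibitem{XZ} Z.~Xu and X.~Zhang, \emph{Stability of least squares approximation
under random sampling}, arXiv:2407.10221, 2024.
\end{thebibliography}
\end{document}
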